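# On the Fourier Growth of Disjoint DNF

Claude

*Autonomous unpublished manuscript*

Keywords: Disjoint DNF, Subcube Partitions, Decision Trees, Fourier Transform, Fourier Growth.

## 1 Introduction

This note asks how much of the Fourier structure of decision trees comes from disjointness alone. Khardon [7] observed that learning a decision tree from its spectrum, as in [8], requires only that its leaves be disjoint, and so extended the method to Disjoint DNF. A finer property of trees has been found since. Let $L_{1,\ell}(f)$ be the sum of the absolute values of the Fourier coefficients of degree $\ell$. For a Disjoint $d$-DNF, adding up the terms gives $L_{1,\ell}\le\binom d\ell$. For a tree of depth $d$ the terms cancel, leaving $d^{\ell/2}$ up to logarithmic factors [13, 14]. The known proofs follow the order in which the tree reads its variables, and a Disjoint DNF has no such order. Do its terms still cancel?

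We show that they do. For every fixed $\ell$, on $n$ variables:

- Every Disjoint $d$-DNF has $L_{1,\ell}=O(d^{3\ell/4}\log^{\ell/4}n)$. This holds for every nonnegative combination of terms of length at most $d$ that is bounded by 1, and for that class the constant $3/4$ is optimal.
- If both $f$ and its negation are Disjoint $d$-DNF, then $L_{1,\ell}=O(d^{\ell/2}\log^{(\ell-1)/2}n)$. This is the decision tree bound, and it is optimal, including the logarithm.
- Every Disjoint DNF with $m$ terms has $L_{1,\ell}=O(\log^{\ell-1/2}m\cdot\sqrt{\log\log m})$. This is optimal up to the last factor.

The first two results extend from subcubes to affine subspaces, and they give lower bounds for the Forrelation problem. One case is not settled. Our example for the exponent $3/4$ has fractional weights. So for a genuine Disjoint DNF with $d$ much larger than $\log n$, and no assumption on its negation, we only place the exponent between $1/2$ and $3/4$.

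A Disjoint $d$-DNF is a DNF whose terms have at most $d$ literals and are pairwise contradictory. The case $\ell=1$ of our second result goes back to O'Donnell and Servedio [10]. For $\ell\ge2$ we know of no earlier bound of smaller order than $d^\ell$, even when the negation is also a Disjoint $d$-DNF. That order holds for arbitrary $d$-DNF [9]. Converting the expression to a tree does not help, since the depth needed can be quadratic in $d$ [11], and nearly quadratic when the negation is also a Disjoint $d$-DNF [1].

### Fourier Transform and Fourier Growth

We take the domain to be $\{-1,1\}^n$ and assume $n\ge3$ and $d\ge2$. The letter $C$ denotes an absolute constant that may change from line to line. Let $\chi_T(x)=\prod_{i\in T}x_i$ and $\hat f(T)=E_x[f(x)\chi_T(x)]$, with $x$ uniform, so that

$$L_{1,\ell}(f)=\sum_{|T|=\ell}|\hat f(T)|.$$

A vector $z\in\{-1,0,1\}^n$ has support $S(z)$, of size $|z|$. It describes the term $t_z(x)=\prod_{i\in S(z)}(1+z_ix_i)/2$. We use the following known results. Items 2 and 3 are needed only for the applications at the end.

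1. The coefficients of a term are $\hat t_z(T)=2^{-|z|}\chi_T(z)$ [7]. In particular their absolute values sum to 1.

2. A decision tree of depth $d$ with outputs in $\{0,1\}$ has $L_{1,\ell}\le C^\ell\sqrt{\binom d\ell(\log n)^{\ell-1}}$ [13].

3. Fix $k\ge2$ and $\delta=2^{-5k}$. The $k$-fold Forrelation problem with gap $\delta$ is a partial boolean function that can be computed with $O_k(1)$ quantum queries. Suppose that $f:\{-1,1\}^n\to[0,1]$ is within $\delta$ of it wherever it is defined. If $f$ and all its restrictions satisfy $L_{1,\ell}\le t^\ell$ for $k\le\ell\le k(k-1)$, then $t=\Omega_k(n^{(1-1/k)/2})$. This is due to [2], in the form stated in [4, Theorem 1.4].

As in [7], disjointness lets us write an OR of terms as a sum. We allow weights in that sum.

**Definition 1** *A function $f$ is* $d$-packed *if $f=\sum_{|z|\le d}v_zt_z$, and there are weights $w_z\ge|v_z|$ such that $\sum_{|z|\le d}w_zt_z(x)\le1$ for all $x$.*

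**Definition 2** *A function $f$ is* $d$-tiled *if it has such a representation with $\sum_{|z|\le d}w_zt_z(x)=1$ for all $x$.*

A Disjoint $d$-DNF is $d$-packed. It is $d$-tiled if its negation is also a Disjoint $d$-DNF, that is, if it is computed by a subcube partition of width $d$. The weights in Definition 2 are fractional partitions of the kind used in the partition bound [5]. Both classes are closed under restrictions.

Given the weights, let $\mu(z)=2^{-|z|}w_z$. An *$\ell$-form* is a homogeneous multilinear polynomial $Q$ of degree $\ell$ with coefficients in $[-1,1]$. Its derivative $\partial_UQ$ with respect to the variables in a set $U$ is an $(\ell-|U|)$-form.

**Lemma 1** *Let $f$ be $d$-packed and let $G$ be a multilinear polynomial.*

*(a) There is an $\ell$-form $Q$ with $L_{1,\ell}(f)\le\sum_z\mu(z)|Q(z)|$.*

*(b) If $G\ge0$ on the cube then $\sum_z\mu(z)G(z)\le G(0)$. In particular $\mu$ has total mass at most 1.*

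*(c) For the weights of Definition 2, $\sum_z\mu(z)G(z)=G(0)$ for every $G$.*

**Proof:** By item 1, $E_x[G(x)t_z(x)]=2^{-|z|}G(z)$. Hence $\sum_z\mu(z)G(z)=E_x[G(x)\sum_zw_zt_z(x)]$. Since $E_x[G(x)]=G(0)$, this gives (b) and (c). For (a), take $Q=\sum_{|T|=\ell}\mathrm{sign}(\hat f(T))\chi_T$. Then $L_{1,\ell}(f)=E_x[fQ]=\sum_z2^{-|z|}v_zQ(z)$. ■

## 2 The Growth Results

We start with packed functions. The only property of $\mu$ that we need is a tail bound for linear forms.

**Lemma 2** *Let $\mu$ come from a packed function. For all $a\in\mathbb R^n$ and $h>0$,*

$$\mu\Big\{z:\ |\langle a,z\rangle|>h+\tfrac12\sum_{i\in S(z)}a_i^2\Big\}\le2e^{-h}.$$

**Proof:** The polynomial $G(x)=\prod_i(1+x_i\tanh a_i)$ is nonnegative on the cube, and $G(0)=1$. Also

$$G(z)=\prod_{i\in S(z)}\frac{e^{a_iz_i}}{\cosh a_i}\ge\exp\Big(\langle a,z\rangle-\tfrac12\sum_{i\in S(z)}a_i^2\Big).$$

Apply Lemma 1(b) and Markov's inequality, for $a$ and for $-a$. ■

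The value $\ell Q(z)$ is the inner product of $z$ with the gradient of $Q$ at $z$. Lemma 2 does not apply to this product, because the gradient depends on $z$. We therefore estimate the gradient from a sample of about $\sqrt d$ literals of $z$. There are few enough samples for a union bound.

**Theorem 1** *Every $d$-packed function, and so every Disjoint $d$-DNF, satisfies*

$$L_{1,\ell}(f)\le C^\ell\left(\frac{d^3\log n}{\ell^2}\right)^{\ell/4}\qquad\text{for all }\ell\ge1.$$

**Proof:** Let $Q$ be as in Lemma 1(a), and let $\lambda=\ln n$. If $d\le\lambda\ell^2$, the result follows from $|Q(z)|\le\binom d\ell\le(ed/\ell)^\ell$. Otherwise $k=\ell\sqrt{d/\lambda}$ satisfies $\ell\le k\le d$. Put

$$\pi=\frac kd,\qquad X=4\sqrt{k\lambda d},\qquad B_r=\frac{X^r}{r!},\qquad \gamma_r=\frac{\sqrt{k\lambda/d}}{B_{r-1}}.$$

For $1\le r\le\ell$, a set $U$ of size $\ell-r$, and $y\in\{-1,0,1\}^n$, define a vector by $a^{U,y}_i=\gamma_r\,(\partial_i\partial_UQ)(y/\pi)$. Call $z$ *good* if for all $U$ and $y$,

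$$|\langle a^{U,y},z\rangle|\le\lambda(|y|+2\ell)+\tfrac12\sum_{i\in S(z)}(a^{U,y}_i)^2.\tag{1}$$

There are at most $n^\ell$ sets $U$, and $\sum_yn^{-|y|}=(1+2/n)^n\le e^2$. By Lemma 2, the vectors that are not good have mass at most $2e^2n^{-\ell}$. Since $|Q(z)|\le n^\ell$, they contribute at most 15 to $\sum_z\mu(z)|Q(z)|$.

Fix a good $z$ with $|z|\le d$. We show by induction on $r$ that $|\partial_UQ(z)|\le B_r$ whenever $|U|=\ell-r$. For $r=0$ this is the bound on the coefficients of $Q$.

Let $r\ge1$ and $R=\partial_UQ$. Obtain $y$ from $z$ by keeping each coordinate independently with probability $\pi$ and setting the others to zero. The coordinates of $y/\pi$ are independent. They have mean $z_i$, and variance $1/\pi-1$ on $S(z)$. Multilinearity gives $E_y[\partial_iR(y/\pi)]=\partial_iR(z)$. Expanding around $z$ and using the induction hypothesis,

$$E_y\big[\partial_iR(y/\pi)^2\big]=\sum_{V\subseteq S(z)}\Big(\frac1\pi-1\Big)^{|V|}\big(\partial_V\partial_iR(z)\big)^2\le\sum_{j=0}^{r-1}\frac{(d/\pi)^j}{j!}B_{r-1-j}^2\le2B_{r-1}^2.$$

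The last step uses $B_{r-1-j}\le(\ell/X)^jB_{r-1}$ and $(d/\pi)(\ell/X)^2=1/16$. Now average (1) over $y$. Since $\sum_iz_i\partial_iR(z)=rR(z)$ and $E|y|\le k$,

$$\gamma_r\,r\,|R(z)|\le\lambda(k+2\ell)+d\gamma_r^2B_{r-1}^2\le4k\lambda.$$

Thus $|R(z)|\le XB_{r-1}/r=B_r$, which completes the induction. Finally $X=4\sqrt\ell\,(d^3\lambda)^{1/4}$, so

$$L_{1,\ell}(f)\le B_\ell+15\le(4e)^\ell(d^3\lambda/\ell^2)^{\ell/4}+15.\qquad■$$

The next theorem shows that the exponent is right for packed functions. The example attaches a random vector to each variable, and favors terms whose signed vectors have an unusually short sum.

**Theorem 2** *For every fixed even $\ell\ge2$ and all large $d$, there is a $d$-packed function on at most $d^9$ variables, with all $v_z\ge0$, such that $L_{1,\ell}=\Omega(d^{3\ell/4})$.*

**Proof:** It suffices to treat $\ell=2$. For larger $\ell$, multiply $\ell/2$ copies of width $\lfloor2d/\ell\rfloor$ on disjoint variables.

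Let $N=d^8$. The variables are $x_{a,j}$ for $a\le d$ and $j\le N$. For vectors $u_1,\dots,u_N\in\mathbb R^d$, to be chosen below, let

$$g(x)=E_{j_1,\dots,j_d}\exp\Big(-\frac1{30d}\Big\|\sum_ax_{a,j_a}u_{j_a}\Big\|^2\Big),$$

where the $j_a$ are independent and uniform. This is a nonnegative combination of terms of length $d$. Let $\theta\in\mathbb R^d$ be a centered Gaussian with covariance $I/(15d)$, and put

$$c(\theta)=E_j\cos\langle\theta,u_j\rangle,\qquad s_a(\theta)=E_j\,x_{a,j}\sin\langle\theta,u_j\rangle.$$

The characteristic function of $\theta$ gives

$$g(x)=E_\theta\prod_{a=1}^d\big(c(\theta)+\mathrm i\,s_a(\theta)\big).\tag{2}$$

Let $\phi(\theta)=e^{-\|\theta\|^2/2}$, and let $\Theta$ be the set where $\|\theta\|\le1$ and $|c-\phi|\le d^{-3}$. We choose the $u_j$ so that:

(i) $Prob[\theta\notin\Theta]\le e^{-3d}$.

(ii) The matrix $E_j\,u_ju_j^{\top}$ has operator norm at most 2.

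(iii) At least a quarter of the pairs $(j,j')$ satisfy $\|u_j\|^2,\|u_{j'}\|^2\le2d$ and $|\langle u_j,u_{j'}\rangle|\ge\sqrt d/2$.

Independent standard Gaussian vectors have these properties with positive probability. For (i), we have $Prob[\|\theta\|>1]\le2^{d/2}e^{-15d/4}$. For each fixed $\theta$, Hoeffding's inequality bounds the probability of $|c-\phi|>d^{-3}$ by $2e^{-d^2/2}$. Averaging over $\theta$ and using Markov's inequality, (i) holds with probability $1-o(1)$. So does (ii), since the expected squared Frobenius distance of the matrix from $I$ is $d(d+1)/N$. Each pair of distinct indices meets the condition in (iii) with probability tending to $Prob[|\mathcal N(0,1)|\ge1/2]>0.6$. Hence (iii) holds with probability at least $1/3$.

Let $W_k=E_\theta\,\phi^k$, so that $W_{d-2}\ge W_d=(15/16)^{d/2}\ge e^{-d}$. Reweighting $\theta$ by $\phi^k/W_k$ gives the centered Gaussian with covariance $I/(15d+k)$. We write $E^{(k)}$ for its expectation. On $\Theta$ we have $c^2\ge1/3$, and $c^k=(1+O(d^{-2}))\phi^k$ for $k\le d$.

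We first bound $g$ everywhere. Outside $\Theta$ the product in (2) has modulus at most 1. On $\Theta$ its modulus is at most $2\phi^d\exp(\frac32\sum_as_a^2)$. By convexity,

$$g(x)\le e^{-3d}+2W_d\max_aE^{(d)}\exp\big(\tfrac32ds_a^2\big).$$

For every $x$, the function $s_a$ is odd, and by (ii) it is $\sqrt2$-Lipschitz. Gaussian concentration shows that under $E^{(d)}$ the event $ds_a^2>h$ has probability at most $2e^{-4h}$. The last expectation is therefore at most $1+\int_0^\infty3e^{-5h/2}dh=2.2$. So $g\le5W_d$, and $f=g/(5W_d)$ is $d$-packed.

By (2), for $a\ne b$ the coefficient of $x_{a,j}x_{b,j'}$ in $g$ is

$$-\frac1{N^2}E_\theta\big[c^{d-2}\sin\langle\theta,u_j\rangle\sin\langle\theta,u_{j'}\rangle\big]=-\frac{W_{d-2}}{N^2}\Big(E^{(d-2)}\big[\sin\langle\theta,u_j\rangle\sin\langle\theta,u_{j'}\rangle\big]+O(d^{-2})\Big).$$

With $\tau=1/(16d-2)$, the last expectation equals

$$e^{-\tau(\|u_j\|^2+\|u_{j'}\|^2)/2}\sinh\big(\tau\langle u_j,u_{j'}\rangle\big).$$

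For the pairs in (iii) its absolute value is $\Omega(d^{-1/2})$. Summing over these pairs and over $a<b$ gives $L_{1,2}(f)=\Omega(d^{3/2})$. ■

We note that any improvement of the exponent $3/4$ for Disjoint DNF must therefore use more than the fact that the terms add up to at most 1.

We turn to tiled functions. For a tree, $Q(z)$ is the end point of a martingale [4]. Here we have only Lemma 1(c), which concerns multilinear polynomials and so does not apply to the moments of $Q$. Our substitute is to delete from $Q^p$ every monomial that contains a square. What remains has mean zero. The next lemma shows that it is large and positive wherever $Q$ is large compared with its derivatives, so such points must be rare.

**Lemma 3** *Let $P$ be multilinear, let $p$ be even with $2\le p\le d$, and let $G$ be the sum of the multilinear monomials of $P^p$. For $|z|\le d$ put*

$$M(z)=\max_{U\ne\emptyset}\big(40\sqrt{dp}\big)^{|U|}|\partial_UP(z)|.$$

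*Then $(P(z)/2)^p\le G(z)+(2M(z))^p$.*

**Proof:** Write $S=S(z)$, $q=P(z)$ and $M=M(z)$. Substituting $x_i=z_i(1+y_i)$ gives

$$P=\sum_{U\subseteq S}b_U\chi_U(y),\qquad b_U=\chi_U(z)\,\partial_UP(z),\qquad b_\emptyset=q.$$

Let $\Lambda$ be the linear functional with $\Lambda(\prod_iy_i^{j_i})=\prod_i\omega(j_i)$, where $\omega(j)=(-1)^j(1-j)$. Then $\Lambda((1+y_i)^k)$ is 1 for $k\le1$ and 0 for $k\ge2$. So, writing $Z_r=\Lambda(P^r)$, we have $G(z)=Z_p$.

If $M=0$ then $Z_p=q^p$ and we are done. Otherwise multiply $P$ by a constant so that $q\ge0$ and $\max(q,M)=1$. Then $|b_U|\le\eta^{|U|}$ for $U\neq\emptyset$, where $\eta=1/(40\sqrt{dp})$.

We expand $Z_r$ in diagrams. We have

$$\sum_j\omega(j)\frac{\xi^j}{j!}=(1+\xi)e^{-\xi}=\exp\Big(\sum_{j\ge2}(-1)^{j-1}\frac{\xi^j}j\Big).$$

By the exponential formula, $\omega(j)$ is a sum over the partitions of a $j$-element set into blocks of size at least 2, in which a block $B$ contributes the factor $(-1)^{|B|-1}(|B|-1)!$.

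A *diagram* on $\{1,\dots,r\}$ is a set of labelled blocks $(i,B)$, with $i\in S$, $B\subseteq\{1,\dots,r\}$ and $|B|\ge2$, such that blocks with the same label are disjoint. Let $U_k$ be the set of labels of the blocks containing $k$. The *weight* of the diagram is

$$\prod_{k=1}^rb_{U_k}\prod_{(i,B)}(-1)^{|B|-1}(|B|-1)!.$$

Expanding $P^r$, and then each $\omega$, shows that $Z_r$ is the total weight of all diagrams.

View a diagram as a hypergraph on $\{1,\dots,r\}$. Its weight is the product of the weights of its connected components. Blocks in different components are automatically disjoint, so the components can be chosen independently. Let $\kappa_s$ be the total weight of the connected diagrams on $s$ points, so that $\kappa_1=q$. Separating the component of the point $r$ gives

$$Z_r=qZ_{r-1}+\sum_{s=2}^r\binom{r-1}{s-1}\kappa_sZ_{r-s},\qquad Z_0=1.\tag{3}$$

Let $2\le s\le p$. In a connected diagram every $U_k$ is nonempty, $\sum_k|U_k|=\sum|B|$, and $\sum(|B|-1)\ge s-1$. Hence for every $h\ge1$,

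$$|\kappa_s|\le h^{1-s}\prod_{(i,B)}\Big(1+(|B|-1)!\,h^{|B|-1}\eta^{|B|}\Big)\le h^{1-s}\exp\Big(\frac dh\sum_{j\ge2}\frac{(sh\eta)^j}j\Big),$$

where the product is over all possible labelled blocks. Take $h=20p/s$. Then $sh\eta=\frac12\sqrt{p/d}\le\frac12$, and the exponent is at most $(d/h)(sh\eta)^2=s/80$. Using $s^{s-1}\le e^{s-1}(s-1)!$, we get for $r\le p$

$$\binom{r-1}{s-1}|\kappa_s|\le(e/20)^{s-1}e^{s/80}\le6^{1-s}.$$

So (3) gives

$$|Z_r-qZ_{r-1}|\le\sum_{j=1}^{r-1}6^{-j}|Z_{r-1-j}|.$$

If $q=1$, induction gives $Z_r\ge Z_{r-1}/2>0$, because the right side is at most $Z_{r-1}\sum_{j\ge1}3^{-j}$. Thus $Z_p\ge(q/2)^p$. If $q<1$ then $M=1$, and induction gives $|Z_r|\le(6/5)^r$. Thus $(q/2)^p-Z_p\le2^{-p}+(6/5)^p\le(2M)^p$. ■

**Theorem 3** *Every $d$-tiled function satisfies*

$$L_{1,\ell}(f)\le C^\ell\,d^{\ell/2}(\log n)^{(\ell-1)/2}\qquad\text{for all }\ell\ge1.$$

*In particular this holds when $f$ and its negation are both Disjoint $d$-DNF.*

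**Proof:** Here $\mu$ is a probability distribution, and norms are taken with respect to it. Apply Lemma 3 to an $r$-form $R$ with $r\ge1$. Then $G(0)=0$, so $G$ has mean zero by Lemma 1(c). For every even $p$ with $2\le p\le d$ we obtain

$$\|R\|_p\le4\|M\|_p\le4\sum_{j=1}^r\big(40\sqrt{dp}\big)^j\Big\|\max_{|U|=j}|\partial_UR|\Big\|_p.\tag{4}$$

Now let $p$ be the least even integer with $p\ge\ln n$. Then

$$\Big\|\max_{|U|=j}|\partial_UR|\Big\|_p\le n^{j/p}\max_{|U|=j}\|\partial_UR\|_p\le e^j\max_{|U|=j}\|\partial_UR\|_p.\tag{5}$$

We claim that $\|R\|_p\le(600\sqrt{dp})^r$ for every $r$-form $R$. If $r=0$ or $p>d$, this follows from $|R(z)|\le d^r$. Otherwise it follows by induction on $r$ from (4) and (5), since $4\sum_{j\ge1}(40e/600)^j<1$.

Finally, let $Q$ be the form in Lemma 1(a). Apply (4) with exponent 2, and bound the 2-norms on its right side by $p$-norms. By (5) and the claim,

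$$L_{1,\ell}(f)\le\|Q\|_2\le4\sum_{j=1}^\ell\big(40e\sqrt{2d}\big)^j\big(600\sqrt{dp}\big)^{\ell-j}\le4\ell\cdot600^\ell\,d^{\ell/2}p^{(\ell-1)/2}.\qquad■$$

This is the bound that Tal [14] proved for trees. The improvement for trees in item 2 saves a further factor of about $\sqrt{\ell!}$, which we do not obtain for tiled functions.

Theorem 1 gives no saving for the Disjoint $\log n$ DNF of [7]. For that range we use the contradictions between terms directly, and get a bound that does not depend on $n$.

**Theorem 4** *Every Disjoint $d$-DNF satisfies $L_{1,\ell}(f)\le\binom d{\ell-1}\sqrt{6\ell d\ln d}+2$.*

**Proof:** We use the standard tree of depth $d^2$, the query version of the protocol in [15]. Call a term *live* if it agrees with the answers so far. While some live term has unread variables, pick the first such term and read them all. Two live terms contradict each other on an unread variable, so each round reads a new variable of every live term. There are therefore at most $d$ rounds. If $x$ satisfies a term $t_z$, then all of $S(z)$ is read.

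Let $Q=\sum_Tq_T\chi_T$ be as in Lemma 1(a). For such an $x$, group the sets $T\subseteq S(z)$ by their first $\ell-1$ elements in the order of reading:

$$Q(z)=\sum_{U\subseteq S(z),\ |U|=\ell-1}\chi_U(z)\,\langle a^U,z\rangle.$$

Here $a^U_i=q_{U\cup\{i\}}$ if $i$ is still unread just after all of $U$ has been read, and $a^U_i=0$ otherwise.

Fix a set of $\ell-1$ times in $\{1,\dots,d^2\}$, and condition on the node reached just after the last of them (the root if $\ell=1$). This determines the set $U$ read at those times, and the vector $a^U$. The restriction of $f$ to the node is a Disjoint $d$-DNF. Apply Lemma 2 to it with the vector $\sqrt{2h/d}\,a^U$. The probability that $x$ satisfies a term $t_z$ with $|\langle a^U,z\rangle|>\sqrt{2hd}$ is then at most $2e^{-h}$.

Take $h=3\ell\ln d$ and a union bound over the at most $d^{2\ell}$ sets of times. Outside an event of probability $2d^{-\ell}$, the satisfied term, if any, has $|Q(z)|\le\binom d{\ell-1}\sqrt{2hd}$. On that event $|Q(z)|\le d^\ell$. Since $\mu(z)$ is the probability that $t_z$ is satisfied, the bound follows. ■

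Theorems 3 and 4 can be compared with the following tree, of the kind used in [14]. Take $k$ majorities of $t$ bits each. Use their values to select one of $2^k$ further blocks of $s$ bits, and output the majority of that block. The degree 1 coefficients of a majority of $t$ bits sum to $\Theta(\sqrt t)$. So the coefficients with one variable in a data block and one in each of $\ell-1$ address blocks give, for fixed $\ell$,

$$L_{1,\ell}=\Omega\Big(\tbinom k{\ell-1}t^{(\ell-1)/2}\sqrt s\Big).$$

For $\log n\le d\le\sqrt n$, take $k=\lfloor(\log n)/3\rfloor$, and let $t$ and $s$ be the largest odd integers not exceeding $d/(2k)$ and $d/2$. The tree has depth at most $d$ and $L_{1,\ell}=\Omega(d^{\ell/2}(\log n)^{(\ell-1)/2})$. Hence Theorem 3 is optimal at every fixed level. Taking $d=\lceil\log n\rceil$ shows that Theorem 4 is optimal up to the factor $\sqrt{\log d}$, even with at most $2^d$ terms.

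The length of the terms can be replaced by the logarithm of their number. Discarding long terms, as in [7], would destroy a tiling, so we use a random restriction.

**Corollary 1** *A Disjoint DNF $f$ with at most $m$ terms, $m\ge4$, satisfies*

$$L_{1,\ell}(f)\le C^\ell\min\Big\{(\log^3m\,\log n)^{\ell/4},\ (\log m)^{\ell-1/2}\sqrt{\log\log m}\Big\}.$$

*If its negation also has such an expression, then $L_{1,\ell}(f)\le C^\ell(\log m)^{\ell/2}(\log n)^{(\ell-1)/2}$.*

**Proof:** Let $\rho$ leave each variable free with probability $1/2$, and fix it uniformly otherwise. Then $\hat f(T)=2^{|T|}E_\rho\widehat{f_\rho}(T)$, so $L_{1,\ell}(f)\le2^\ell E_\rho L_{1,\ell}(f_\rho)$.

For a given term, let $Y=0$ if $\rho$ falsifies it, and let $Y=(3/2)^j$ if it survives with $j$ free literals. Each literal contributes a factor $\frac34+\frac14$ to the expectation, so $E[Y]=1$. With $d=\lceil4\log m\rceil$, the term survives with more than $d$ literals with probability at most $(2/3)^d\le m^{-2}$.

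Thus, except with probability $2/m$, all surviving terms have length at most $d$. Theorems 1 and 4 then apply to $f_\rho$, and so does Theorem 3 in the second case. In the exceptional case $L_{1,\ell}(f_\rho)\le m$ by item 1. ■

The trees of Kushilevitz and Mansour [8] may query parities, so their leaves are affine subspaces over $GF(2)$. Averaging over a random half of the variables turns such subspaces into weighted terms.

**Theorem 5** *Let $f$ be the indicator of a disjoint union of affine subspaces of codimension at most $d$.*

*(a) $L_{1,\ell}(f)\le C^\ell(d^3\log n)^{\ell/4}$.*

*(b) If $1-f$ also has this form, then $L_{1,\ell}(f)\le C^\ell d^{\ell/2}(\log n)^{(\ell-1)/2}$.*

*(c) If $f$ is a parity decision tree of depth $d$ and $\ell\le d$, then $L_{1,\ell}(f)\le C^\ell\sqrt{\binom d\ell(\log n)^{\ell-1}}$.*

**Proof:** Let $J$ be a uniformly random set of variables, and let $A_J$ average over the variables outside $J$. This keeps exactly the coefficients with $T\subseteq J$. Hence $L_{1,\ell}(f)=2^\ell E_JL_{1,\ell}(A_Jf)$.

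Let $V$ be a subspace defined by $r\le d$ independent equations, and let $h_i\in GF(2)^r$ be the column of variable $i$. The spectrum of $1_V$ consists of the sets $\{i:\psi(h_i)=1\}$, for linear functionals $\psi$, and its coefficients are $\pm2^{-r}$. Let $S_V$ be the union of those sets in the spectrum that lie in $J$. Then $A_J1_V$ is nonnegative and depends only on $S_V$. It is therefore a nonnegative combination of terms of length $|S_V|$.

If $i\in S_V$, then $h_i$ is not spanned by the columns outside $J$. Decide membership in $J$ one variable at a time, and call $i$ *fresh* if $h_i$ is not spanned by the earlier columns outside $J$. All members of $S_V$ are fresh. Each fresh variable falls outside $J$ with probability $1/2$, and at most $d$ of them can do so. Hence

$$Prob\big[|S_V|>8d\big]\le Prob\big[\mathrm{Bin}(8d,\tfrac12)\le d\big]\le2^d(3/4)^{8d}\le4^{-d}.$$

There are at most $2^d$ subspaces, counting those of $1-f$ in (b) and (c). So, except with probability $2^{-d}$, all of them have $|S_V|\le8d$. The exceptional sets $J$ contribute at most 1 to the expectation, since $L_{1,\ell}(A_Jf)\le2^d$. For every other $J$, the function $A_Jf$ is $8d$-packed in (a) and $8d$-tiled in (b). Theorems 1 and 3 give these two parts.

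For (c), remove redundant queries and identify each node with its subspace. The two children of a node $V$ have the same set $S_{V'}$, and it contains $S_V$. Consider the randomized algorithm that, at $V$, reads $S_{V'}$ and moves to the child $V'$ with probability $A_J1_{V'}(x)/A_J1_V(x)$. For nonexceptional $J$ it reads at most $8d$ variables, and it accepts with probability $A_Jf(x)$. So $A_Jf$ is a convex combination of ordinary trees of depth $8d$. Apply item 2 and $\binom{8d}\ell\le(8e)^\ell\binom d\ell$. ■

Girish, Tal and Wu [4] proved the bound $d^{\ell/2}\cdot O(\ell\log n)^\ell$ for parity decision trees. Part (b) gives a smaller bound for a larger class, and part (c) matches the bound for ordinary trees.

**Corollary 2** *Fix $k\ge2$, and let $f:\{-1,1\}^n\to[0,1]$ approximate $k$-fold Forrelation as in item 3. If $f$ is $d$-packed then $d=\Omega\big((n^{2-2/k}/\log n)^{1/3}\big)$. If $f$ is $d$-tiled then $d=\Omega(n^{1-1/k}/\log n)$.*

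**Proof:** Both classes are closed under restrictions. Apply item 3 with $t=C(d^3\log n)^{1/4}$ from Theorem 1, or with $t=C\sqrt{d\log n}$ from Theorem 3. ■

Thus, for every $\epsilon>0$, some problem solvable with a constant number of quantum queries needs terms of length $\Omega(n^{2/3-\epsilon})$ in any Disjoint DNF. It needs length $\Omega(n^{1-\epsilon})$ in any subcube partition, even a fractional one. Lower bounds obtained through the quadratic simulation by trees cannot exceed $\sqrt n$.

## Acknowledgments

Several ideas above are borrowed. The passage from $L_{1,\ell}$ to a polynomial evaluated at a random term, and the induction over its derivatives, follow the treatment of trees in [4]. The sampling in Theorem 1 is a form of Maurey's empirical method [12]. Lemma 3 is a cluster expansion, with an induction in the manner of [3]. The count of fresh variables in Theorem 5 is the sampling argument of [6].
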